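# Locally Lipschitz vector optimization problems: weakest second-order constraint qualifications and the number of objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao, Tuyen, Yao and Wen derived second-order Karush–Kuhn–Tucker conditions for locally Lipschitz vector problems from hypotheses of Abadie type. We determine exactly which constraint systems make these conditions necessary for every objective map. The answer depends on the number $p$ of objectives. In any Banach space, the Abadie second-order constraint qualification is the weakest one when $p\ge2$. For $p=1$ the weakest one is a new, strictly weaker radial condition. We also find the weakest qualifications for $C^1$, $C^{1,1}$ and $C^2$ objectives on $\mathbb R^n$, for every $p$. For weak efficient solutions, the Abadie qualification becomes necessary exactly at $p=n$ in the first two classes, and at $p=n+1$ in the third. For Geoffrion properly efficient solutions with $C^2$ objectives, no value of $p$ makes it necessary. Examples show that all these numbers are sharp.

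## 1 Introduction

The subject of this paper is the problem

$$\min f(x)\quad\text{subject to}\quad x\in Q_0:=\{x\in X: g(x)\le 0\},\tag{VP}$$

where $X$ is a Banach space, $f=(f_i)_{i\in I}$ with $I=\{1,\dots,p\}$, and $g=(g_1,\dots,g_m)$. We fix $\bar x\in Q_0$. The objectives and the active constraints are locally Lipschitz at $\bar x$, and the other constraints are continuous there.

A constraint qualification is a hypothesis on $g$ alone under which a Karush–Kuhn–Tucker (KKT) condition is necessary for all objectives. At first order, the weakest such hypothesis is known for smooth data. Gould and Tolle [5] showed that for one objective it is Guignard's condition. Haeser and Ramos [6] found its multiobjective counterpart, and Stein and Volk [15] treated further solution concepts.

At second order, many sufficient hypotheses are available. Kawasaki [10] introduced qualifications of Abadie and Guignard type for smooth scalar problems, and Aghezzaf and Hachimi [1] carried them over to vector problems. Maeda [11] and Tuyen [16] studied $C^{1,1}$ data, and Ivanov [8] studied $C^1$ data. Xiao, Tuyen, Yao and Wen [17] reached locally Lipschitz data by combining the derivatives of Clarke [3] and of Páles and Zeidan [12]. Their Zangwill and Mangasarian–Fromovitz qualifications imply the Abadie second-order constraint qualification (ASCQ), which yields primal KKT conditions for weak efficient and Geoffrion properly efficient solutions. Chen et al. [2] used the same derivatives for fractional problems, and showed that their Abadie-type regularity condition cannot be replaced by a Guignard-type one. We know of no converse to any of these second-order results.

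Our question is: *how many objectives does it take to make the (ASCQ) necessary?* For Lipschitz data one would expect $p$ to be irrelevant, because a weak efficient solution minimizes the single Lipschitz function $\max_i(f_i-f_i(\bar x))$. This expectation is false. The table gives the least $p$ such that, for every constraint system, validity of the conditions of [17] for all $p$-tuples of objectives implies the (ASCQ).

| Objectives | Weak efficiency | Geoffrion proper efficiency |
|---|---|---|
| locally Lipschitz, $\dim X\ge2$ | $2$ | $2$ |
| $C^1$ or $C^{1,1}$ on $\mathbb R^n$, $n\ge2$ | $n$ | $n$ |
| $C^2$ on $\mathbb R^n$, $n\ge 2$ | $n+1$ | no such $p$ |

We also identify the weakest qualification for every smaller $p$. For one Lipschitz objective, it is a radial condition that can hold even when the second-order Guignard qualification fails. For one $C^1$ objective, it is an explicit inclusion which gives a second-order Gould–Tolle theorem. All our examples satisfy the first-order Abadie qualification, so the differences in the table are second-order effects.

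Section 2 contains notation and basic estimates. Section 3 introduces the new qualifications and constructs test objectives. Section 4 treats weak efficient solutions, and Section 5 treats Geoffrion properly efficient solutions. Section 6 concludes.

## 2 Preliminaries

After translations, we assume that $\bar x=0$ and that all objectives vanish at $0$. We write $\alpha^\pm=\max\{\pm\alpha,0\}$. Inequalities between vectors are componentwise, except that $\le_{\rm lex}$ and $<_{\rm lex}$ denote the lexicographic order of $\mathbb R^2$. The notation $t_k\downarrow0$ means that $t_k>0$ and $t_k\to0$.

**Definition 2.1.** The point $0$ is a *local weak efficient solution* of (VP) iff $\max_i f_i\ge0$ on $Q_0$ near $0$. It is a *local Geoffrion properly efficient solution* iff, for some $M>0$,

$$\min_i f_i+M\max_i f_i\ge0\quad\text{on }Q_0\text{ near }0.\tag{1}$$

Inequality (1) says that the largest gain is at most $M$ times the largest loss, so it restates the definition in [4]. It implies weak efficiency. For $p=1$, both notions mean local minimality.

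**Definition 2.2.** For $u\in X$, the *tangent cone*, the *second-order tangent set* and the *asymptotic second-order tangent cone* (see [13]) of $Q_0$ at $0$ are

$$\begin{aligned}
T&:=\{w:\exists\, t_k\downarrow0,\ w^k\to w,\ t_kw^k\in Q_0\},\\
T^2(u)&:=\{w:\exists\, t_k\downarrow0,\ w^k\to w,\ t_ku+\tfrac12t_k^2w^k\in Q_0\},\\
T''(u)&:=\{w:\exists\, t_k,r_k\downarrow0,\ w^k\to w,\ r_k/t_k\to0,\ r_k/t_k^2\to\infty,\ t_ku+r_kw^k\in Q_0\}.
\end{aligned}$$

We have $T^2(0)=T''(0)=T$. If $T^2(u)\neq\emptyset$, then the choice $r_k=t_k^{3/2}$ shows that $0\in T''(u)$. Replacing $t_k$ by $t_k-\frac12st_k^2$, with $s\in\mathbb R$, gives

$$T^2(u)+\mathbb Ru=T^2(u).\tag{2}$$

**Definition 2.3** (see [3, 12]). For $F$ locally Lipschitz at $0$ with $F(0)=0$, put

$$F^\circ(u):=\limsup_{x\to0,\ t\downarrow0}\frac{F(x+tu)-F(x)}t,\qquad F^{\circ\circ}(u):=\limsup_{t\downarrow0}\frac{F(tu)-tF^\circ(u)}{\frac12t^2},$$

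$$D^2F(u,v):=\big(F^\circ(u),\,F^\circ(v)+F^{\circ\circ}(u)\big).$$

The value $F^{\circ\circ}(u)$ may be infinite. The second-order linearizing set is

$$L^2(u):=\{v: D^2g_j(u,v)\le_{\rm lex}(0,0)\text{ whenever }g_j(0)=0\}.$$

If $L^2(u)\ne\emptyset$, then $u\in L^2(0)$. Consider the two systems

$$D^2f_i(u,v)<_{\rm lex}(0,0)\quad\text{for all }i\in I,\tag{W}$$

$$\begin{cases}D^2f_i(u,v)\le_{\rm lex}(0,0)&\text{for all }i\in I,\\ D^2f_i(u,v)<_{\rm lex}(0,0)&\text{for some }i\text{ with }f_i^\circ(u)=0.\end{cases}\tag{G}$$

The KKT conditions of [17, Theorems 4.2 and 5.1] state that (W), respectively (G), has no solution with $v\in L^2(u)$.

We shall use two elementary facts. First, for each $\alpha>F^\circ(v)$, the Lipschitz property gives

$$F(tu+rw)\le F(tu)+\alpha r\quad\text{for small }t,r\ge0\text{ and }w\text{ near }v.\tag{3}$$

Second, the number $\gamma(F):=\limsup_{t\downarrow0}2F(tu)/t^2$ equals $-\infty$ if $F^\circ(u)<0$, and equals $F^{\circ\circ}(u)$ if $F^\circ(u)=0$.

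The first lemma is the argument behind the theorems of [17].

**Lemma 2.1.** *Let $v\in T^2(u)$. If $0$ is a local weak efficient solution, then $(u,v)$ does not solve* (W). *If $0$ is a local Geoffrion properly efficient solution, then $(u,v)$ does not solve* (G).

*Proof.* Take $x^k=t_ku+\frac12t_k^2v^k\in Q_0$ with $t_k\downarrow0$ and $v^k\to v$. By (3),
$$\limsup_k 2f_i(x^k)/t_k^2\le f_i^\circ(v)+\gamma(f_i).$$
Under (W), all these bounds are negative, which contradicts weak efficiency. Under (G), all are nonpositive and one is negative, which contradicts (1). ∎

**Lemma 2.2.** *If $D^2F(u,v)<_{\rm lex}(0,0)$, then there are $b\in\mathbb R$ and $\varepsilon>0$ such that*
$$F(tu+rw)\le b\,(r-\tfrac12t^2)-\varepsilon\,(r+\tfrac12t^2)$$
*for small $t,r\ge0$ and $w$ near $v$.*

*Proof.* Choose $b,\varepsilon$ with $F^\circ(v)<b-\varepsilon<b+\varepsilon<-\gamma(F)$. Then $F(tu)\le-\frac12(b+\varepsilon)t^2$ for small $t\ge0$. Now apply (3) with $\alpha=b-\varepsilon$. ∎

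Next let $v\notin T^2(u)$. Put $e:=u$ if $u\ne0$, and $e:=v$ if $u=0$. Then $e\neq0$, because $0\in T$. Choose $\xi\in X^*$ with $\xi(e)=1$, and define

$$Px:=x-\xi(x)e,\qquad \tau(x):=\begin{cases}\frac12(\xi(x)^+)^2,&u\ne0,\\ \xi(x),&u=0,\end{cases}\qquad h(x):=Px-\tau(x)Pv.\tag{4}$$

**Lemma 2.3.** *In the situation of* (4), *the following hold.*

(i) *There is $\delta>0$ with $\|h\|\ge\delta\tau$ on $Q_0$ near $0$.*

(ii) *If $\sigma$ is continuous and sublinear, $\sigma(u)=0$ and $c\in\mathbb R$, then $D^2(\sigma+c\tau)(u,v)=(0,\sigma(v)+c)$.*

*Proof.* (i) Otherwise there are feasible points $x^k\to0$ with $\|h(x^k)\|<\tau(x^k)/k$. Then $t_k:=\xi(x^k)>0$. If $u=0$, we get $x^k=t_kv+o(t_k)$, so $v\in T=T^2(0)$. If $u\ne0$, we get
$$x^k=t_ku+\tfrac12t_k^2(v-\xi(v)u)+o(t_k^2),$$
so $v\in T^2(u)$ by (2). Both conclusions are false.

(ii) Put $F=\sigma+c\tau$. If $u\ne0$, then $\tau$ is $C^1$ with derivative zero at $0$. Hence $F^\circ=\sigma$, and $F(tu)=\frac12ct^2$ for $t\geq0$. If $u=0$, then $F^\circ=\sigma+c\xi$, $\xi(v)=1$ and $F^{\circ\circ}(0)=0$. ∎

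## 3 Second-order constraint qualifications and test objectives

Let $\mathcal F$ be one of the classes $\mathrm{Lip}$ (functions locally Lipschitz at $0$), $C^1$, $C^{1,1}$ or $C^2$. Whenever a smooth class is used, $X$ is the Euclidean space $\mathbb R^n$ with $n\ge2$. The assumptions on $g$ remain those of Section 1.

**Definition 3.1.** The constraint system has the property:

(i) $W_p(\mathcal F;u)$ iff (W) has no solution $v\in L^2(u)$ whenever $f\in\mathcal F^p$ and $0$ is a local weak efficient solution;

(ii) $G_p(\mathcal F;u)$ iff (G) has no solution $v\in L^2(u)$ whenever $f\in\mathcal F^p$ and $0$ is a local Geoffrion properly efficient solution.

We write $W_p(\mathcal F)$ and $G_p(\mathcal F)$ when the property holds for all $u\in X$.

A *weakest constraint qualification* is a condition equivalent to the property in question. Repeating an objective shows that $W_{p+1}$ implies $W_p$, and that $G_{p+1}$ implies $G_p$. Adding $\|x\|^4$ to each objective turns a local weak efficient solution into a local efficient one without changing $D^2f_i$. Thus $W_p$ also covers efficient solutions.

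Let $R^2(u)$ be the set of all $v$ that satisfy both of the following conditions.

- **(R1)** $sv\in T^2(u)$ for some $s\in[0,1]$.
- **(R2)** There are $r_k\downarrow0$, $t_k\ge0$ and $v^k\to v$ with $\frac12t_k^2\le r_k$ and $t_ku+r_kv^k\in Q_0$.

Condition (R2) is equivalent to

$$sv\in T^2(u)\text{ for some }s\ge1,\quad\text{or}\quad v\in T''(u),\quad\text{or}\quad v+su\in T\text{ for some }s\ge0.\tag{5}$$

Indeed, along a subsequence either $t_k/r_k\to s<\infty$, or $r_k/t_k\to0$ and $2r_k/t_k^2\to s\in[1,\infty]$. This gives (5). The converse follows from the definitions.

**Definition 3.2.** The *Abadie*, *radial*, *weak Guignard* and *two-sided* second-order constraint qualifications for the direction $u$ are, respectively,

$$L^2(u)\subset T^2(u),\tag{ASCQ}$$
$$L^2(u)\subset R^2(u),\tag{RSCQ}$$
$$L^2(u)\subset S(u):=\operatorname{cl\,conv}\big(T^2(u)+T''(u)+T\big),\tag{WGSCQ}$$
$$L^2(u)\subset T^2(u)\cup T^2(-u).\tag{TSCQ}$$

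If no direction is named, the condition is required for all $u$.

The (ASCQ) is taken from [17], and the other three appear to be new. The second-order Guignard qualification of [1, 10] is $L^2(u)\subset\operatorname{cl\,conv}T^2(u)$, and it implies the (WGSCQ). A Guignard-type condition built on Penot's projective tangent cone occurs in [2]. The paper [17] also uses a regularity condition that depends on $f$. Requiring it for all $f$, in particular for $f=0$, gives back the (ASCQ).

**Proposition 3.1.** *For each direction,* (ASCQ) ⇒ (RSCQ) ⇒ (WGSCQ), *and* (ASCQ) ⇒ (TSCQ).

*Proof.* Only the inclusion $R^2(u)\subset S(u)$ needs proof. Let $s_0v\in T^2(u)$ with $s_0\in[0,1]$, and use (5). In the first case, $v\in\operatorname{conv}T^2(u)$. In the second, $v=s_0v+(1-s_0)v\in T^2(u)+T''(u)$. In the third, (2) gives
$$v=[s_0v-(1-s_0)su]+(1-s_0)(v+su)\in T^2(u)+T.\qquad∎$$

Examples 4.1 and 4.2 show that none of these implications can be reversed. The next result produces objectives that detect a vector outside $T^2(u)$.

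**Proposition 3.2.** *Let $v\notin T^2(u)$. In each of the following cases there are $f$ and $\varepsilon>0$ such that $0$ is a local Geoffrion properly efficient solution and $D^2f_i(u,v)=(0,-\varepsilon)$ for all $i$:*

(i) *$p=1$ and $f\in\mathrm{Lip}$, provided that $u,v$ are linearly dependent;*

(ii) *$p=2$ and $f_i\in\mathrm{Lip}$;*

(iii) *$X=\mathbb R^n$, $p=n$ and $f_i\in C^{1,1}$;*

(iv) *$X=\mathbb R^n$, $p=n$ and the $f_i$ are polynomials of degree at most two, provided that also $v\notin T^2(-u)$.*

*Proof.* We use (4) and the number $\delta$ of Lemma 2.3(i). In (i)–(iii), the value of $D^2f_i(u,v)$ follows from Lemma 2.3(ii).

(i) Here $Pv=0$, so $h=P$. Take $f(x)=\|Px\|-\delta\tau(x)$.

(ii) By (i), we may assume that $Pv\ne0$. Choose $\eta\in X^*$ with $\eta(Pv)=1$. The map
$$z(x):=h(x)-\eta(h(x))Pv=Px-\eta(Px)Pv$$
is linear and vanishes at $u$ and $v$. Put
$$f_1:=\eta(h)+\|z\|-\varepsilon\tau,\qquad f_2:=-\eta(h)+\|z\|-\varepsilon\tau.$$
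Let $\rho:=|\eta(h)|+\|z\|$ and $C:=\max\{1,\|Pv\|\}$. Then $\|h\|\le C\rho$, $\max_if_i=\rho-\varepsilon\tau$ and $\min_if_i\ge-\rho-\varepsilon\tau$. For $\varepsilon=\delta/(3C)$ we obtain
$$\min_if_i+2\max_if_i\ge\rho-3\varepsilon\tau\ge0\quad\text{on }Q_0\text{ near }0.$$

(iii) The map $h$ takes values in the $(n-1)$-dimensional space $\ker\xi$. On this space there are linear functionals $\ell_1,\dots,\ell_n$ and a constant $C$ with

$$\max_i\ell_i(y)\ge\|y\|,\qquad|\ell_i(y)|\le C\|y\|.\tag{6}$$

For instance, take the $n-1$ coordinates and minus their sum, all multiplied by a large number. Put $f_i:=\ell_i(h)-\varepsilon\tau$ with $\varepsilon=\delta/(C+2)$. Then

$$\min_if_i+(C+1)\max_if_i\ge\|h\|-\delta\tau\ge0\quad\text{on }Q_0\text{ near }0.\tag{7}$$

(iv) If $u=0$, the functions in (iii) are linear. Let $u\neq0$, and put $\hat\tau:=\frac12\xi^2$ and $\hat h(x):=Px-\hat\tau(x)Pv$. Apply Lemma 2.3(i) to $(u,\xi)$ and to $(-u,-\xi)$, which define the same $P$. For some $\delta>0$ this gives $\|\hat h\|\ge\delta\hat\tau$ on $Q_0$ near $0$. The computation (7) now applies to the polynomials

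$$\hat f_i:=\ell_i(\hat h)-\varepsilon\hat\tau,\tag{8}$$

and direct differentiation gives $D^2\hat f_i(u,v)=(0,-\varepsilon)$. ∎

## 4 Weakest constraint qualifications for efficiency

### 4.1 Locally Lipschitz objectives

**Theorem 4.1.** *Let $X$ be a Banach space and $u\in X$.*

(i) *For $p\ge2$, $W_p(\mathrm{Lip};u)$ holds if and only if the* (ASCQ) *holds for $u$.*

(ii) *$W_1(\mathrm{Lip};u)$ holds if and only if the* (RSCQ) *holds for $u$.*

*Proof.* Assertion (i) follows from Lemma 2.1 and Proposition 3.2(ii).

For sufficiency in (ii), let $v\in R^2(u)$ and $D^2F(u,v)<_{\rm lex}(0,0)$. Take $b,\varepsilon$ from Lemma 2.2. If $b\le0$, the feasible points in (R2) satisfy
$$F(t_ku+r_kv^k)\le-\varepsilon r_k<0$$
for large $k$. If $b>0$, then (R1) provides feasible points $x^k=t_ku+\frac12st_k^2v+o(t_k^2)$ with $s\in[0,1]$. Lemma 2.2 with $r=\frac12st_k^2$, together with the Lipschitz property, gives
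$$F(x^k)\le-\tfrac12\varepsilon t_k^2+o(t_k^2)<0.$$
In both cases $0$ is not a local minimizer of $F$ on $Q_0$.

For necessity, let $v\in L^2(u)\setminus R^2(u)$. Then $v\notin T^2(u)$. By Proposition 3.2(i), we may assume that $u,v$ are linearly independent. Choose $\xi,\eta\in X^*$ with $\xi(u)=\eta(v)=1$ and $\xi(v)=\eta(u)=0$. Put $z(x):=x-\xi(x)u-\eta(x)v$ and $\tau:=\frac12(\xi^+)^2$. For $k\ge2$ define

$$F_k:=\begin{cases}\eta^++k(\eta^-+\|z\|)-(1+\frac1k)\tau&\text{if (R1) fails},\\[2pt] -\eta+k(\xi^-+\|z\|)+(1-\frac1k)\tau&\text{if (R1) holds and (R2) fails}.\end{cases}$$

By Lemma 2.3(ii), $D^2F_k(u,v)=(0,-1/k)$. It suffices to show that $0$ is a local minimizer of some $F_k$ on $Q_0$. Otherwise there are $x^k\in Q_0$ with $\|x^k\|\le1/k$ and $F_k(x^k)<0$. Write $\xi_k,\eta_k,\tau_k,z^k$ for the values of $\xi,\eta,\tau,z$ at $x^k$.

**Case 1.** (R1) fails. The inequality $F_k(x^k)<0$ gives $\tau_k>0$ and
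$$-\frac2k\le\frac{\eta_k}{\tau_k}\le1+\frac1k,\qquad\|z^k\|\le\frac{2\tau_k}k.$$
Along a subsequence, $\eta_k/\tau_k\to s\in[0,1]$. Then $x^k=\xi_ku+\frac12\xi_k^2(sv+o(1))$ with $\xi_k\downarrow0$. Thus (R1) holds, a contradiction.

**Case 2.** (R1) holds and (R2) fails. Now $\eta_k>(1-\frac1k)\tau_k\geq0$ and $\xi_k^-+\|z^k\|<\eta_k/k$. Put $t_k:=\xi_k^+$ and $r_k:=\eta_k/(1-\frac1k)$. Then $r_k\downarrow0$, $r_k>\frac12t_k^2$ and
$$x^k=t_ku+\eta_kv+(z^k-\xi_k^-u)=t_ku+r_k(v+o(1)).$$
Thus (R2) holds, a contradiction. ∎

**Example 4.1.** Let $\dim X\ge2$, and let $x\mapsto x_1$ and $x\mapsto x_2$ be two independent continuous linear functionals. Take the single constraint
$$g(x)=x_2(x_1^5-x_2^3).$$
A point is infeasible exactly when $x_2$ lies strictly between $0$ and $x_1^{5/3}$. Since $g(x)=O(\|x\|^4)$, we have $L^2(u)=X$ for all $u$.

For each $u$, $g(tu)\le0$ for small $t>0$. Hence $T=X$ and $0\in T^2(u)$, so $R^2(u)=X$ by (5). Thus the (RSCQ) holds, and the second-order KKT condition is necessary for every scalar Lipschitz objective. On the other hand,
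$$T^2(u)=X\ \text{ if }u_2\ne0,\qquad T^2(u)=\{v:u_1v_2\le0\}\ \text{ if }u_2=0.$$
So the (ASCQ) and the second-order Guignard qualification both fail, while the (TSCQ) holds.

Two objectives detect this failure. Take $f_1=x_2-3(x_1^+)^2$ and $f_2=(x_1^+)^2-x_2$. Near $0$, they are both negative only at infeasible points. Yet for $(u_1,u_2)=(1,0)$ and $(v_1,v_2)=(0,4)$,
$$D^2f_1(u,v)=D^2f_2(u,v)=(0,-2),\qquad D^2\max\{f_1,f_2\}(u,v)=(0,6).$$
The last equality shows why scalarization by the maximum does not reduce $p=2$ to $p=1$.

### 4.2 Smooth objectives

Fix $u\in\mathbb R^n$. Put $\pi(x):=\langle u,x\rangle/\|u\|^2$, with $\pi:=0$ if $u=0$. For a $p\times n$ matrix $A$ with rows $a_i$, let $I_0:=\{i:a_iu=0\}$. We use the convention $\max\emptyset=-\infty$.

Let $Au\le0$ and $c\in\mathbb R^p$, where $c=0$ is required if $u=0$. We call $(A,c)$ a *supporting pair* iff

$$\max_{i\in I}a_iw\ge0\quad\text{for all } w\in T,\tag{9}$$
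$$\max_{i\in I_0}a_iw\ge0\quad\text{for all } w\in T''(u),\tag{10}$$
$$\max_{i\in I_0}(a_iw+c_i)\ge0\quad\text{for all } w\in T^2(u).\tag{11}$$

For twice differentiable objectives, conditions of this form are known to be necessary for optimality [9, 13]. The main point below is that every supporting pair comes from a $C^1$ objective map. The smoothing step adapts the first-order construction in [14, Theorem 6.11]. For $u=0$, the theorem is a primal form of the first-order result of [6].

**Theorem 4.2.** *$W_p(C^1;u)$ holds if and only if, for every supporting pair $(A,c)$, the inequality in* (11) *also holds for all $w\in L^2(u)$.*

*Proof.* Let $0$ be a local weak efficient solution for a $C^1$ map $f$, and let $v\in L^2(u)$ solve (W). Put $A:=\nabla f(0)$, so that $Au\le0$. For $i\in I_0$, choose a real $c_i\ge f_i^{\circ\circ}(u)$ with $a_iv+c_i<0$. Take $c_i=0$ if $u=0$ or $i\notin I_0$. Lemma 2.1, for the directions $0$ and $u$, gives (9) and (11).

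Suppose that (10) fails at $w$, and let $x^k=t_ku+r_kw^k$ be as in the definition of $T''(u)$. For $i\in I_0$ and large $k$, (3) gives
$$f_i(x^k)\le\tfrac12(c_i+1)t_k^2+\tfrac12r_k\,a_iw<0.$$
For $i\notin I_0$, we have $f_i(x^k)=t_k(a_iu+o(1))<0$. This contradicts weak efficiency. So $(A,c)$ is a supporting pair, and the inequality in (11) fails at $v$.

Conversely, let $(A,c)$ be a supporting pair for which that inequality fails at some $v\in L^2(u)$. Define
$$d(x):=\|x-\pi(x)^+u\|=\operatorname{dist}(x,\mathbb R_+u),\qquad\kappa:=\tfrac12(\pi^+)^2,\qquad\rho:=d+\kappa,$$
and $q_i(x):=a_ix+c_i\kappa(x)$. Note that $\rho(x)\to0$ if and only if $x\to0$. We claim that

$$\big(\max_iq_i(x)\big)^-=o(\rho(x))\quad\text{as }x\to0\text{ in }Q_0.\tag{12}$$

If not, there are $\alpha>0$ and nonzero feasible points $x^k\to0$ with $q_i(x^k)\le-\alpha\rho(x^k)$ for all $i$. Write $t_k=\pi(x^k)^+$, $y^k=x^k-t_ku$ and $d_k=\|y^k\|$. After passing to subsequences, we are in one of three cases.

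**Case 1.** $d_k\ge\beta\|x^k\|$ for some $\beta>0$. Then $x^k/\|x^k\|\to w\in T$, and $a_iw\le-\alpha\beta$ for all $i$. This contradicts (9).

In the other two cases $d_k=o(\|x^k\|)$, so $t_k>0$ and $d_k=o(t_k)$.

**Case 2.** $d_k/t_k^2\to\infty$. Then $y^k/d_k\to w\in T''(u)$, and $a_iw\le-\alpha$ for $i\in I_0$. This contradicts (10).

**Case 3.** $d_k/t_k^2$ is bounded. Then $2y^k/t_k^2\to w\in T^2(u)$, and $a_iw+c_i\le-\alpha$ for $i\in I_0$. This contradicts (11).

So (12) holds. Hence there is a bounded nondecreasing function $\omega\ge0$ with $\omega(0+)=0$ such that $\max_iq_i\ge-\rho\,\omega(\rho)$ on $Q_0$ near $0$. The function $\tilde\omega(s):=s^{-1}\int_s^{2s}\omega$, with $\tilde\omega(0):=0$, is continuous and majorizes $\omega$. Put $\theta(s):=\int_0^{4s}\tilde\omega$. Then $\theta$ is nondecreasing and $C^1$, $\theta(0)=\theta'(0)=0$, and $\theta(s/2)\ge s\,\omega(s)$. Define
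$$f_i:=q_i+\theta(d)+\theta(\kappa).$$

The function $d$ is $1$-Lipschitz, and it is $C^1$ where it is positive. Since $\theta'(0)=0$, each $f_i$ is $C^1$. From $\theta(d)+\theta(\kappa)\ge\theta(\rho/2)\ge\rho\,\omega(\rho)$, we see that $0$ is a local weak efficient solution. Finally,
$$\nabla f(0)=A,\qquad f_i(tu)=t\,a_iu+\tfrac12c_it^2+o(t^2)\quad\text{as }t\downarrow0.$$
Therefore $v$ solves (W). ∎

For one objective, we obtain a second-order Gould–Tolle theorem.

**Corollary 4.1.** *$W_1(C^1;u)$ holds if and only if the* (WGSCQ) *holds for $u$.*

*Proof.* We show that $S(u)$ is the set of vectors that satisfy the inequality in (11) for all supporting pairs $(a,c)$. If $T^2(u)=\emptyset$, then $u\ne0$ and $(0,-1)$ is a supporting pair, so both sets are empty.

Let $T^2(u)\ne\emptyset$. By (9)–(11), every supporting pair has $au=0$ and satisfies $aw+c\ge0$ on $S(u)$. Conversely, let $v\notin S(u)$. Separation gives $a$ with $av<\inf_{w\in S(u)}aw=:-c$. Since $a$ is bounded below on $S(u)$, it is nonnegative on the cones $T$ and $T''(u)$, and $au=0$ by (2). Also $T^2(u)\subset S(u)$, and $c=0$ when $u=0$ because $S(0)$ is a cone. Thus $(a,c)$ is a supporting pair with $av+c<0$. ∎

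For smoother objectives, call $A$ *proximal* iff, for some $K\geq0$, $\max_ia_ix\ge-K\|x\|^2$ on $Q_0$ near $0$.

**Theorem 4.3.** (i) *Each of $W_p(C^{1,1};0)$ and $W_p(C^2;0)$ holds if and only if $\max_ia_iv\ge0$ for every proximal $A$ and every $v\in L^2(0)$.*

(ii) *Let $u\ne0$. Then $W_p(C^2;u)$ holds if and only if, for every proximal $A$ with $Au\le0$ and every $v\in L^2(u)$, there are nonzero real numbers $t_k\to0$ and points $x^k\in Q_0$ with*

$$x^k=t_ku+o(t_k),\qquad Ax^k\le\tfrac12t_k^2Av+o(t_k^2).\tag{13}$$

*The same statement with $t_k>0$ characterizes $W_p(C^{1,1};u)$.*

*Proof.* If $f$ is $C^{1,1}$ and $0$ is a local weak efficient solution, then $\nabla f(0)$ is proximal. Conversely, if $A$ is proximal, then $0$ is a local weak efficient solution for $f_i(x)=a_ix+K\|x\|^2$. This proves (i).

For sufficiency in (ii), suppose that $0$ is a local weak efficient solution and that $v\in L^2(u)$ solves (W). Take (13) for $A=\nabla f(0)$.

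Let $i\in I_0$. Since $\nabla f_i(x)-a_i=O(\|x\|)$, we have
$$f_i(x^k)=a_ix^k+f_i(t_ku)+o(t_k^2).$$
Moreover, $f_i(t_ku)\le\frac12t_k^2f_i^{\circ\circ}(u)+o(t_k^2)$. This holds by definition when $t_k>0$, and by Taylor's formula for either sign when $f$ is $C^2$. Hence, for large $k$,
$$f_i(x^k)\le\tfrac12t_k^2\big(a_iv+f_i^{\circ\circ}(u)\big)+o(t_k^2)<0.$$

Let $i\notin I_0$. Then $t_k(a_iu+o(1))=a_ix^k\le O(t_k^2)$, which forces $t_k>0$ for large $k$. So $f_i(x^k)=t_k(a_iu+o(1))<0$. We have contradicted weak efficiency.

For necessity, fix $A$ and $v$ as in the statement. Put $\varphi:=\pi$ for the class $C^2$, and $\varphi:=\pi^+$ for the class $C^{1,1}$. The functions
$$f_i^k(x):=a_ix-\tfrac12\big(a_iv+\tfrac1k\big)\varphi(x)^2+k\|x-\varphi(x)u\|^2$$
belong to the class in question, and $D^2f^k_i(u,v)=(a_iu,-1/k)<_{\rm lex}(0,0)$. If $0$ is a local weak efficient solution for some $f^k$, then $W_p$ fails.

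Otherwise there are $x^k\in Q_0$ with $0<\|x^k\|\le1/k$ and $f^k(x^k)<0$. Put $t_k:=\varphi(x^k)$. For large $k$, some index $i$ satisfies $a_ix^k\ge-K\|x^k\|^2$. For this index, $f^k_i(x^k)<0$ yields
$$k\|x^k-t_ku\|^2=O(\|x^k\|^2).$$
Thus $t_k\ne0$ for large $k$, and $x^k=t_ku+o(t_k)$. Also $a_ix^k\le\frac12(a_iv+\frac1k)t_k^2$ for all $i$. This is (13), and $t_k>0$ when $\varphi=\pi^+$. ∎

We now determine when these criteria reduce to the (ASCQ).

**Theorem 4.4.** *Let $n\geq2$.*

(i) *For $\mathcal F=C^1$ or $C^{1,1}$, the equivalence $W_p(\mathcal F)\Leftrightarrow$* (ASCQ) *holds for all constraint systems on $\mathbb R^n$ if and only if $p\ge n$.*

(ii) *For $\mathcal F=C^2$, it holds for all constraint systems on $\mathbb R^n$ if and only if $p\ge n+1$.*

*Proof.* The (ASCQ) is always sufficient, by Lemma 2.1. Let $v\in L^2(u)\setminus T^2(u)$. Proposition 3.2(iii) shows that $W_n(C^{1,1})$ fails, and hence so does $W_n(C^1)$. If $u=0$, the objectives constructed there are linear, so $W_n(C^2)$ fails too.

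If $u\ne0$, take the polynomials (8) with the $\varepsilon$ of Proposition 3.2(iii), and add $\hat f_{n+1}:=-\xi$. Where $\xi\ge0$, the first $n$ objectives agree with those in (7). Where $\xi<0$, the last one is positive. So $0$ is a local weak efficient solution. Since $\hat f_{n+1}^\circ(u)=-1$, the vector $v$ solves (W), and $W_{n+1}(C^2)$ fails.

The next two examples show that fewer objectives do not suffice. ∎

**Example 4.2.** Let $1\le q\le n-1$. Write $x=(y,z)\in\mathbb R^q\times\mathbb R^{n-q}$, and take
$$g(x)=\|z\|^4-\|y\|^2.$$
Then $L^2(u)=T=\mathbb R^n$ for all $u$, and
$$T^2(u)=\mathbb R^n\ \text{ if }u_y\ne0,\qquad T^2(u)=\{v:\|v_y\|\ge2\|u_z\|^2\}\ \text{ if }u_y=0.$$
For $u=(0,u_z)\ne0$, the vector $v=0$ shows that the (ASCQ), the (RSCQ) and the (TSCQ) fail.

Nevertheless, $W_q(C^1)$ and $G_q(C^1)$ hold. Indeed, for any $q\times n$ matrix $A$ there is $w$ with $Aw\le0$ and $w_y\ne0$. If $A$ has rank $q$, this is because $\{w:Aw<0\}$ is nonempty and open. Otherwise, it is because $\dim\ker A>n-q$. Now take $A=\nabla f(0)$. If $v$ solves (W) or (G), then so does $v+sw$ for every $s\ge0$. For large $s$ this vector lies in $T^2(u)$, and Lemma 2.1 applies. In particular, the (WGSCQ) holds, by Corollary 4.1.

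In contrast, $W_{q+1}(C^2)$ and $G_{q+1}(C^2)$ fail. Take $\ell_1,\dots,\ell_{q+1}$ on $\mathbb R^q$ as in (6), and put $f_i=\ell_i(y)-\|z\|^2/(C+2)$. The computation (7) gives (1). Both (W) and (G) are solved by $u=(0,u_z)\ne0$ and $v=0$.

Thus, in each smooth class, every additional objective strictly strengthens both properties until $p=n$.

**Example 4.3.** Write $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$, and take $g(x)=(z^+)^4-\|y\|^2$. Again $L^2(u)=T=\mathbb R^n$. We have $T^2(u)=\mathbb R^n$ unless $u_y=0$ and $u_z>0$. For those directions $T^2(u)$ is as in Example 4.2, so the (ASCQ) fails.

Yet $W_n(C^2)$ holds. Let $f$ be a $C^2$ map with $n$ components, and let $(u,v)$ solve (W). By Lemma 2.1, it suffices to consider $u_y=0$ and $u_z>0$. If $|I_0|\le n-1$, the argument of Example 4.2, applied to the rows in $I_0$, produces a solution of (W) in $T^2(u)$. If $|I_0|=n$, then $(-u,v)$ also solves (W), and $v\in T^2(-u)=\mathbb R^n$. In both cases $0$ is not a local weak efficient solution, by Lemma 2.1.

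## 5 Weakest constraint qualifications for Geoffrion proper efficiency

**Theorem 5.1.** *Let $X$ be a Banach space and $u\in X$. Then $G_p(\mathrm{Lip};u)$ is equivalent to the* (ASCQ) *for $u$ when $p\ge2$, and to the* (RSCQ) *for $u$ when $p=1$.*

*Proof.* For $p\ge2$, use Lemma 2.1 and Proposition 3.2(ii). For $p=1$, every solution of (G) solves (W), so sufficiency follows from Theorem 4.1(ii). The test functions in the proof of that theorem satisfy $F^\circ(u)=0$, so they also give necessity. ∎

For smooth objectives, we use the following reduction. Suppose that $(u,v)$ solves (G), $v\in L^2(u)$ and $\nabla f(0)u\ne0$. Then $(0,u)$ solves (G), and $u\in L^2(0)$. Hence, in testing $G_p(\mathcal F)$, we may assume that

$$\nabla f(0)u=0.\tag{14}$$

The next proof also uses the classical dilation of the ordering cone; see [7].

**Theorem 5.2.** *Let $\mathcal F$ be $C^1$, $C^{1,1}$ or $C^2$, and let $p\ge1$. Then $G_p(\mathcal F)$ holds if and only if, for every $u$, the criterion for $W_p(\mathcal F;u)$ in Theorem 4.2 or 4.3 holds for the matrices $A$ with $Au=0$.*

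*Proof.* Suppose that the criterion fails for $u$, $v$ and a matrix $A$ with $Au=0$. The proofs of Theorems 4.2 and 4.3 provide $f\in\mathcal F^p$ with $\nabla f(0)=A$, for which $0$ is a local weak efficient solution and $D^2f_i(u,v)=(0,m_i)$ with real $m_i<0$. For these functions, the upper limits defining $f_i^{\circ\circ}(u)$ are limits.

Put $\bar f_i:=f_i-\varepsilon\sum_jf_j$, where $0<\varepsilon<1/p$ is so small that $m_i-\varepsilon\sum_jm_j<0$ for all $i$. Then $(u,v)$ solves (G) for $\bar f$. With $\beta:=\varepsilon/(1-p\varepsilon)$ we have $f_i=\bar f_i+\beta\sum_j\bar f_j$. Therefore, on $Q_0$ near $0$,
$$0\le\max_if_i\le\beta\min_i\bar f_i+\big(1+\beta(p-1)\big)\max_i\bar f_i.$$
So $\bar f$ satisfies (1), and $G_p(\mathcal F)$ fails.

Conversely, let $f\in\mathcal F^p$ satisfy (1), and let $(u,v)$ solve (G) with $v\in L^2(u)$ and (14). Put $\tilde f_i:=f_i+\frac1{pM}\sum_jf_j$. Then
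$$\max_i\tilde f_i\ge\max_if_i+\tfrac1M\min_if_i\ge0\quad\text{on }Q_0\text{ near }0.$$
By subadditivity of the upper limit, $(u,v)$ solves (W) for $\tilde f$. The proofs of Theorems 4.2 and 4.3 show that the criterion fails for $A=\nabla\tilde f(0)$, and this matrix satisfies $Au=0$. ∎

**Theorem 5.3.** *Let $n\ge2$ and $p\ge n$.*

(i) *Each of $G_p(C^1)$ and $G_p(C^{1,1})$ is equivalent to the* (ASCQ).

(ii) *$G_p(C^2)$ is equivalent to the* (TSCQ).

*For every $p<n$, both assertions fail for some polynomial constraint.*

*Proof.* Assertion (i) follows from Lemma 2.1 and Proposition 3.2(iii). In (ii), necessity of the (TSCQ) follows from Proposition 3.2(iv).

For sufficiency, let a $C^2$ map $f$ satisfy (1), and let $(u,v)$ solve (G) with $v\in L^2(u)$ and (14). Then
$$D^2f_i(-u,v)=\big(0,\nabla f_i(0)v+\nabla^2f_i(0)(u,u)\big)=D^2f_i(u,v).$$
So $(-u,v)$ also solves (G). By Lemma 2.1, $v\notin T^2(u)\cup T^2(-u)$, which contradicts the (TSCQ).

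The last statement follows from Example 4.2 with $q=p$. ∎

**Corollary 5.1.** *For every $n\ge2$ there is a polynomial constraint on $\mathbb R^n$ that violates the* (ASCQ) *and has the property $G_p(C^2)$ for all $p$.*

*Proof.* The constraint of Example 4.1 satisfies the (TSCQ) and violates the (ASCQ). Apply Theorem 5.3(ii) and the implication $G_{p+1}\Rightarrow G_p$. ∎

## 6 Concluding remarks

We have found the weakest constraint qualification for the primal second-order KKT conditions of [17], for four classes of objectives, every number of objectives, and both solution concepts. For Lipschitz problems with at least two objectives, the (ASCQ) cannot be weakened. For one objective, it can be weakened to the (RSCQ) and no further.

When all the data are $C^2$ on $\mathbb R^n$, the primal condition for weak efficiency is equivalent, by Motzkin's theorem, to the second-order KKT rule with direction-dependent multipliers; compare [1, 10]. Theorem 4.3 therefore also gives the weakest qualification for that rule.

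Theorems 4.1 and 5.1 hold in every Banach space, whereas we have treated smooth objectives only in finite dimensions. The proof of Theorem 4.2 uses compactness of the unit sphere, and we leave its infinite-dimensional form open.
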